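# Exact worst-case rates for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and adaptive Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADPREC framework of Gratton and Toint contains AdaNorm, full and diagonal AdaGrad, adaptive Muon and their block-wise combinations. For an unbiased oracle with cumulative variance $\nu^2$, the average gradient norm after $k$ iterations is known to be $O(\nu\sqrt{\log\nu}/\sqrt k)$. We show that the exact worst-case order for these methods is
$$\big(\sqrt{\nu\hat\nu}+\nu^{5/6}\log^{1/3}\nu\big)/\sqrt k\qquad(2\le\nu\le\sqrt k),$$
where $\hat\nu^2$ is the part of the variance carried by non-Euclidean blocks. The upper bound holds in mean square, for every stepsize and without bounded gradients. We then give a self-tuned momentum rule under which the whole framework achieves $O(\sqrt\nu\log\nu/\sqrt k)$ for oracles with affine variance. In particular, any mix of Muon and AdaGrad blocks then converges under bounded variance at the rate $k^{-1/4}\log k$.

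**Keywords:** nonconvex stochastic optimization, adaptive preconditioning, worst-case complexity, momentum, AdaGrad, Muon.

## 1 Introduction

This paper is concerned with the speed at which adaptive stochastic gradient methods approach a first-order critical point of
$$\min_X f(X),\tag{1.1}$$
where $f$ is smooth and need not be convex. At the iterate $X_j$, the gradient $G_j=\nabla f(X_j)$ is only available through a random estimate $\widetilde G_j$. We measure the quality of the oracle and the progress of the method, in a dual norm $\|\cdot\|_*$, by
$$\nu_k^2=\sum_{j=0}^k\mathbb E\|\widetilde G_j-G_j\|_*^2\qquad\text{and}\qquad \mathcal G_k^2=\frac1{k+1}\sum_{j=0}^k\mathbb E\|G_j\|_*^2 .$$

Gratton and Toint [6] introduced the ADPREC framework, in which each block of variables has its own norm and preconditioner. It includes AdaNorm [18], full and diagonal AdaGrad [4] and an adaptive version [21] of Muon [11]. Their main result [6, Theorem 3.10] gives, for unbiased oracles,
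$$\frac1{k+1}\sum_{j=0}^k\mathbb E\|G_j\|_*=O\!\left(\frac{1+\nu_k\sqrt{\log(e+\nu_k)}}{\sqrt{k+1}}\right).\tag{1.2}$$
They obtain the same order with momentum parameters bounded away from one, and for asynchronous variants in [7]. This bound does not tend to zero under bounded variance, and an example in [6] shows that momentum-less Muon can indeed fail in that case.

More is known for particular methods when the noise is controlled at every iteration. Under affine variance conditions, the rate $k^{-1/4}$ holds up to logarithms for AdaNorm [2, 5, 17], also in mean square [10], and for diagonal AdaGrad [9, 17]. The same exponent is obtained in [19] for a family of matrix preconditioners with Euclidean steps, and [14] treats AdaGrad under heavy tails. For Muon, the closest result we know is that of Yuan [20]. His single-block method OptMuon-A achieves $O(k^{-1/2}\log^2k+\sigma^{1/2}k^{-1/4}\log k)$ for the average gradient norm without tuning, provided that the variance is at most $\sigma^2$ and the stochastic gradients are almost surely bounded. These results cover neither a purely cumulative variance condition nor a mix of geometries.

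Our contributions are as follows.

1. We replace (1.2), for the same algorithms and the same oracle, by
$$\mathcal G_k=O\!\left(\frac{\Psi(\nu_k,\hat\nu_k)}{\sqrt{k+1}}\right),\qquad \Psi(\nu,\hat\nu)^2=(1+\nu)\Big(1+\hat\nu+\big(\nu\log(e+\nu)\big)^{2/3}\Big),\tag{1.3}$$
where $\hat\nu_k\le\nu_k$ only counts the noise in non-Euclidean blocks (Theorem 3.4). Since $\Psi(\nu,\hat\nu)=O(1+\nu)$, the logarithm in (1.2) always disappears. The gain is polynomial whenever $\hat\nu_k\le\nu_k^{1-\delta}$ for some $\delta>0$.

2. We prove that (1.3) is exact, logarithm included, for every combination of the methods above (Theorem 4.2). Thus $5/6$ is the true exponent for AdaGrad under a cumulative variance condition. Moreover, the noise in a Muon block and the noise in an AdaGrad block interact through their geometric mean. The latter lower bound holds for every norm that does not come from an inner product.

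3. We give a momentum rule for which
$$\mathcal G_k=O\big(\sqrt{1+\nu_k}\,\log(e+\nu_k)/\sqrt{k+1}\big)$$
for the whole class of [6] under affine variance (Theorem 3.6). Compared with [20], this dispenses with bounded stochastic gradients and bounded variance, holds in mean square, has no logarithm in the noiseless case, and allows heterogeneous blocks with matrix preconditioners.

Section 2 recalls the framework and Section 3 proves the upper bounds. Section 4 applies them to the existing methods and constructs the worst-case examples. Section 5 concludes.

**Notations.** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $|\cdot|$ for the Frobenius norm, $\|\cdot\|_s$ for the spectral norm and $\preceq$ for the Löwner order. For a random variable, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$.

## 2 Block structure and algorithmic framework

Following [6], let $X=(X_1,\dots,X_L)$ with $X_\ell\in\mathbb R^{n_\ell\times m_\ell}$, and set $n=\sum_\ell n_\ell$. Block $\ell$ carries a norm $\|\cdot\|_\ell$ with dual $\|\cdot\|_{*,\ell}$, and
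$$\|X\|^2=\sum_\ell\|X_\ell\|_\ell^2,\qquad\|G\|_*^2=\sum_\ell\|G_\ell\|_{*,\ell}^2 .$$
Let $\mathcal N_\ell(Z)$ be a measurable choice of a maximizer of $\langle Z,V\rangle$ over $\|V\|_\ell\le1$, and put $\mathcal J_\ell(Z)=\|Z\|_{*,\ell}\,\mathcal N_\ell(Z)$. Then
$$\|\mathcal J_\ell(Z)\|_\ell=\|Z\|_{*,\ell},\qquad\langle Z,\mathcal J_\ell(Z)\rangle=\|Z\|_{*,\ell}^2.\tag{2.1}$$
The preconditioners are built by measurable maps $\mathcal U_{k,\ell}$ whose values are positive semidefinite matrices of order $n_\ell$.

> **Algorithm 2.1: ADPREC [6]**
>
> Given $X_0$ and $\eta,\varsigma>0$, set $\Gamma_{-1,\ell}=\varsigma I$. For $k=0,1,\dots$
>
> 1. Draw $\widetilde G_k$ at $X_k$.
> 2. On each block $\ell$, compute
> $$\Gamma_{k,\ell}=\Gamma_{k-1,\ell}+\mathcal U_{k,\ell}(\widetilde G_{k,\ell}),\qquad Z_{k,\ell}=\Gamma_{k,\ell}^{-1/2}\widetilde G_{k,\ell},$$
> $$S_{k,\ell}=\mathcal J_\ell(Z_{k,\ell}),\qquad X_{k+1,\ell}=X_{k,\ell}-\eta S_{k,\ell}.$$

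A block is *Euclidean* if $\|\cdot\|_\ell=|\cdot|$. We denote the set of the other blocks by $\mathcal M$ and define
$$\hat\nu_k^2=\sum_{j=0}^k\sum_{\ell\in\mathcal M}\mathbb E\|\widetilde G_{j,\ell}-G_{j,\ell}\|_{*,\ell}^2 .$$

We call a block *standard* if it is of one of the following types.

- **Full AdaGrad.** The block is Euclidean and $\mathcal U_{k,\ell}(D)=DD^T$. For $m_\ell>1$, this is one-sided Shampoo.
- **Diagonal AdaGrad.** The block is Euclidean, $m_\ell=1$ and $\mathcal U_{k,\ell}(D)=\operatorname{diag}([D]_i^2)$.
- **Isotropic.** $\mathcal U_{k,\ell}(D)=\theta_\ell\|D\|_{*,\ell}^2I$ for some $\theta_\ell>0$, and the norm is either $|\cdot|$ or not induced by an inner product. With $\theta_\ell=1/(n_\ell m_\ell)$, the Euclidean norm gives AdaNorm and the spectral norm gives adaptive Muon, as defined in [6].

The history before iteration $k$ generates the $\sigma$-algebra $\mathcal F_k$, and $\mathbb E_k$ is the corresponding conditional expectation. As in [6], the law of the oracle may depend on $k$ and $X_k$.

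## 3 Convergence analysis

We make the following assumptions on the problem and the oracle.

**Assumption 1 (Boundedness).** $f(X)\ge f_{\rm low}$ for all $X$.

**Assumption 2 (Smoothness).** $f$ is differentiable and $\|\nabla f(X)-\nabla f(Y)\|_*\le L_G\|X-Y\|$ for all $X,Y$.

**Assumption 3 (Oracle).** $\mathbb E_k\widetilde G_k=G_k$ and $\nu_k<\infty$ for all $k$.

Some statements also require *affine variance*, meaning that for some $\sigma\ge0$ and all $k$,
$$\mathbb E_k\|\widetilde G_k-G_k\|_*^2\le\sigma^2\big(1+\|G_k\|_*^2\big).\tag{3.1}$$

Fix $\kappa\ge1$ such that $\kappa^{-1}|D|\le\|D\|_\ell\le\kappa|D|$ on every block. The dual norms then satisfy the same inequalities. Our condition on the momentum-less algorithm is the following. It is verified for standard blocks, with $\kappa$ large enough, in Section 4.1.

**Assumption 4 (Geometry).** For all $k$, $\ell$ and $D$,
$$\kappa^{-1}DD^T\preceq\mathcal U_{k,\ell}(D)\preceq\kappa|D|^2I,\tag{3.2}$$
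and $\mathcal U_{k,\ell}(D)$ is a multiple of the identity when $\ell\in\mathcal M$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n,\kappa,\eta,\varsigma,L_G$ and $f(X_0)-f_{\rm low}$, and on the further fixed parameters of the statement at hand, such as $\sigma$. They never depend on $k$, $\nu_k$ or $\hat\nu_k$.

Assumptions 1 and 2 have the usual consequences
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac{L_G}2\|Y-X\|^2,\qquad\|\nabla f(X)\|_*^2\le2L_G\big(f(X)-f_{\rm low}\big).\tag{3.3}$$
We also use two elementary facts. For $a_j\ge0$, $0<s<1$, a random variable $Y\ge0$ and $p\ge1$,
$$\sum_{j=0}^k\frac{a_j}{(a_0+\dots+a_j)^s}\le\frac{(a_0+\dots+a_k)^{1-s}}{1-s},\qquad\|\log(e+Y)\|_{L^p}\le C\log(e+\mathbb EY),\tag{3.4}$$
with $0/0=0$. The first follows by comparison with an integral. The second is Jensen's inequality for the concave function $t\mapsto\log^p(e^p+t)$.

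### 3.1 Trace inequalities and expected descent

The inequalities (3.5) below are those of [6, Lemma 3.4]. We add a third one, in which the preconditioner is shifted.

**Lemma 3.1.** *Let $\Gamma_{-1}\succ0$ have order $r$, and let $\Gamma_j=\Gamma_{j-1}+U_j$ with $U_j\succeq0$. Then $\operatorname{tr}(\Gamma_j^{-1}U_j)\le r$ and*
$$\sum_{j=0}^k\operatorname{tr}(\Gamma_j^{-1}U_j)\le\log\frac{\det\Gamma_k}{\det\Gamma_{-1}},\qquad\operatorname{tr}\Gamma_k^{1/2}-\operatorname{tr}\Gamma_{-1}^{1/2}\le\sum_{j=0}^k\operatorname{tr}(\Gamma_j^{-1/2}U_j).\tag{3.5}$$
*If $0<\lambda_0\le\dots\le\lambda_k$, then also*
$$\sum_{j=0}^k\lambda_j^3\operatorname{tr}\Big[(\Gamma_{j-1}+\lambda_j^2I)^{-1/2}-(\Gamma_j+\lambda_j^2I)^{-1/2}\Big]\le r\lambda_k^2.\tag{3.6}$$

**Proof.** Let $\tau_i\ge1$ be the eigenvalues of $\Gamma_{j-1}^{-1}\Gamma_j$. Then $\operatorname{tr}(\Gamma_j^{-1}U_j)=\sum_i(1-1/\tau_i)$, which is at most $r$ and at most $\sum_i\log\tau_i$. Next, $\Gamma_j^{-1/2}\preceq\Gamma_{j-1}^{-1/2}$ gives
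$$\operatorname{tr}(\Gamma_j^{-1/2}U_j)=\operatorname{tr}\Gamma_j^{1/2}-\operatorname{tr}(\Gamma_j^{-1/2}\Gamma_{j-1})\ge\operatorname{tr}\Gamma_j^{1/2}-\operatorname{tr}\Gamma_{j-1}^{1/2}.$$
Summing over $j$ proves (3.5).

For (3.6), consider
$$\psi(\gamma,\lambda)=\lambda^2-\frac{\lambda^3}{\sqrt{\gamma+\lambda^2}}=\frac{\gamma}{s^2+s},\qquad s=\sqrt{1+\gamma/\lambda^2}.$$
This function lies in $[0,\lambda^2]$ and is nondecreasing in $\lambda$. With $\lambda_{-1}=\lambda_0$, the $j$-th term in (3.6) equals
$$\operatorname{tr}\psi(\Gamma_j,\lambda_j)-\operatorname{tr}\psi(\Gamma_{j-1},\lambda_j)\le\operatorname{tr}\psi(\Gamma_j,\lambda_j)-\operatorname{tr}\psi(\Gamma_{j-1},\lambda_{j-1}),$$
and the right-hand side telescopes. $\square$

The descent analysis in [6] does not use unbiasedness. The next lemma does, and it is the source of our improvement. Shifting the preconditioner by a predictable quantity goes back to [18], and telescoping differences of inverse square roots is used in [17], both for scalar stepsizes.

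**Lemma 3.2.** *Consider one block satisfying Assumption 4, and drop its indices. Let $\Gamma\succ0$ be fixed, and a multiple of the identity if the block is in $\mathcal M$. Let $D$ be a random matrix with mean $G$, and let $\lambda>0$ satisfy $\mathbb E|D|^2\le\lambda^2$. Define*
$$\Gamma_+=\Gamma+\mathcal U(D),\quad S=\mathcal J(\Gamma_+^{-1/2}D),\quad A=\Gamma+\lambda^2I,\quad A_+=\Gamma_++\lambda^2I,$$
$$q=\operatorname{tr}\big(\Gamma_+^{-1}\mathcal U(D)\big),\qquad z=\lambda^3\operatorname{tr}\big(A^{-1/2}-A_+^{-1/2}\big),\qquad b=\langle G,A^{-1/2}G\rangle .$$
*Let $w=0$ for a Euclidean block. Otherwise write $\Gamma_+=\gamma_+I$ and let $w=\min(\|D\|_*,\|D-G\|_*)^2/\sqrt{\gamma_+}$. Then $|S|^2\le Cq$,*
$$\lambda^4\,\mathbb E|A_+^{-1}G|^2\le C\,\mathbb Ez,\tag{3.7}$$
*and*
$$\mathbb E\langle G,S\rangle\ge c\,b-C\sqrt{\mathbb Ez\;\mathbb Eq}-C\,\mathbb Ew.\tag{3.8}$$

**Proof.** Write $U=\mathcal U(D)$. By (3.2), $|\Gamma_+^{-1/2}D|^2\le\kappa q$, so (2.1) gives $|S|^2\le Cq$.

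*Proof of (3.7).* Let $P=A^{-1/2}-A_+^{-1/2}$ and $K=A^{-1}-A_+^{-1}$. Then $0\preceq P\preceq A^{-1/2}$ and $0\preceq K\preceq\lambda^{-2}I$. Hence
$$\lambda^2\|K\|_s^2\le\operatorname{tr}K=\operatorname{tr}\big(P(A^{-1/2}+A_+^{-1/2})\big)\le2z/\lambda^4.\tag{3.9}$$
Applying the resolvent identity twice gives
$$K=A_+^{-1}UA_+^{-1}+A_+^{-1}UA^{-1}UA_+^{-1}\succeq A_+^{-1}UA_+^{-1},$$
so $|A_+^{-1}D|^2\le\kappa\operatorname{tr}K$ by (3.2). Since $A$ is deterministic,
$$A_+^{-1}G=A^{-1}G-KG=\mathbb E[A_+^{-1}D]+\mathbb E[KD]-KG .$$
Using $|G|^2\le\mathbb E|D|^2\le\lambda^2$, the Cauchy–Schwarz inequality and the first part of (3.9), we obtain
$$\big(\mathbb E|A_+^{-1}G|^2\big)^{1/2}\le(\sqrt\kappa+2)\,(\mathbb E\operatorname{tr}K)^{1/2}.$$
The last part of (3.9) now gives (3.7).

*Splitting the step.* Let $W=\Gamma_+^{1/2}S$ and $H=I-A_+^{-1/2}\Gamma_+^{1/2}$. The matrix $H$ is a function of $\Gamma_+$. Since $0\le1-\sqrt t\le1-t$ on $[0,1]$, its eigenvalues lie between zero and the corresponding eigenvalues of $\lambda^2A_+^{-1}$. Thus $|HG|\le\lambda^2|A_+^{-1}G|$, and (3.7) yields
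$$\mathbb E\langle G,S\rangle=\mathbb E\langle G,A_+^{-1/2}W\rangle+\mathbb E\langle HG,S\rangle\ge\mathbb E\langle G,A_+^{-1/2}W\rangle-C\sqrt{\mathbb Ez\;\mathbb Eq}.\tag{3.10}$$

*Euclidean blocks.* Here $W=D$. We have
$$\langle G,PD\rangle\le\langle G,PG\rangle^{1/2}\langle D,PD\rangle^{1/2}\le\sqrt{b\operatorname{tr}P}\;|D|,$$
and therefore
$$\mathbb E\langle G,A_+^{-1/2}D\rangle=b-\mathbb E\langle G,PD\rangle\ge\tfrac12b-\tfrac12\lambda^2\,\mathbb E\operatorname{tr}P .$$
Moreover, $U\preceq q\Gamma_+\preceq qA_+$, so $A\succeq(1-q)A_+$. The ordered eigenvalues $a_i\le a_i^+$ of $A$ and $A_+$ thus satisfy
$$\lambda\big(a_i^{-1/2}-(a_i^+)^{-1/2}\big)\le1-\sqrt{a_i/a_i^+}\le1-a_i/a_i^+\le q .$$
Hence $\lambda\operatorname{tr}P\le nq$ and $\lambda^2\,\mathbb E\operatorname{tr}P\le\sqrt{n\,\mathbb Ez\;\mathbb Eq}$. With (3.10), this gives (3.8).

*Blocks in $\mathcal M$.* Write $A=aI$ and $A_+=a_+I$, and let
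$$y=\|D\|_*,\qquad x=\|D-G\|_*,\qquad g=\|G\|_*,\qquad m=\min(x,y).$$
By (2.1), $\|W\|=y$ and $\langle D,W\rangle=y^2$. Since $xy=m\max(x,y)\le m(y+g)$,
$$\langle G,W\rangle\ge y^2-xy\ge y^2-my-mg .$$
Put $s^2=\mathbb E[y^2/\sqrt{a_+}]$. By Jensen's inequality, the Cauchy–Schwarz inequality and (3.2),
$$g^2\le(\mathbb Ey)^2\le s^2\,\mathbb E\sqrt{a_+}\le s^2\sqrt{(1+\kappa)a}.$$
In particular, $ga^{-1/4}\le Cs$ and $b\le Cs^2$. As $a_+\ge\max(a,\gamma_+)$, we conclude that
$$\mathbb E\langle G,A_+^{-1/2}W\rangle\ge s^2-\big(s+ga^{-1/4}\big)\sqrt{\mathbb Ew}\ge\tfrac12s^2-C\,\mathbb Ew\ge c\,b-C\,\mathbb Ew .$$
Again (3.10) gives (3.8). $\square$

### 3.2 A telescoping inequality in $L^p$ and the global rate of convergence

Fix $k$. For a sequence of random variables $x_j$, write
$$\Sigma(x)=\sum_{j=0}^kx_j,\qquad\bar\Sigma(x)=\sum_{j=0}^k\mathbb E_jx_j .$$
We need two classical inequalities of Burkholder, Davis and Gundy (see [3]). If $x_j\ge0$, $s\ge1$, $d_j$ are martingale differences and $p\ge2$, then
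$$\|\bar\Sigma(x)\|_{L^s}\le C_s\|\Sigma(x)\|_{L^s},\qquad\Big\|\max_{i\le k}\Big|\sum_{j\le i}d_j\Big|\Big\|_{L^p}\le C_p\big\|\Sigma(d^2)^{1/2}\big\|_{L^p}.\tag{3.11}$$
The next lemma serves both with and without momentum. As in [2], it controls the largest value of the objective along the run.

**Lemma 3.3.** *Let $p\ge2$. Let $F_j\ge1$ and $b_j\ge0$ be $\mathcal F_j$-measurable, with $F_0$ deterministic. Let $t_j$ and $u_j,q_j,z_j,w_j\ge0$ be $\mathcal F_{j+1}$-measurable. Suppose that each $F_j$, $b_j$ and $q_j$ is bounded and that, for $j\le k$,*
$$F_{j+1}\le F_j-u_j+t_j,\qquad t_j^2\le C_0F_jq_j,\tag{3.12}$$
$$\mathbb E_jt_j\le-b_j+C_0\sqrt{\mathbb E_jz_j\;\mathbb E_jq_j}+C_0\,\mathbb E_jw_j.\tag{3.13}$$
*Let $B=\max_{j\le k+1}F_j+\Sigma(u)+\Sigma(b)$ and $\Lambda=\|\Sigma(q)\|_{L^{3p}}$. Then $B$ is bounded and, for a constant $C$ depending only on $C_0$ and $p$,*
$$\|B\|_{L^p}\le C\Big(F_0+\Lambda+\sqrt{\Lambda\,\|\Sigma(z)\|_{L^{3p/5}}}+\|\Sigma(w)\|_{L^p}\Big).$$

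**Proof.** By (3.12), $t_j$ and $u_j$ are bounded, and hence so is $B$. Let $d_j=t_j-\mathbb E_jt_j$. Summing (3.12) up to an arbitrary index, and using (3.13) and the Cauchy–Schwarz inequality, gives
$$\tfrac12B\le F_0+C_0\sqrt{\bar\Sigma(z)\bar\Sigma(q)}+C_0\bar\Sigma(w)+\max_{i\le k}\Big|\sum_{j\le i}d_j\Big| .$$
We take $L^p$ norms. Since $\frac5{3p}+\frac1{3p}=\frac2p$, Hölder's inequality and (3.11) bound the second term by $C(\Lambda\|\Sigma(z)\|_{L^{3p/5}})^{1/2}$. The third is at most $C\|\Sigma(w)\|_{L^p}$. Finally,
$$\Sigma(d^2)\le2C_0B\big(\Sigma(q)+\bar\Sigma(q)\big),$$
so (3.11) bounds the last term by $C(\|B\|_{L^p}\Lambda)^{1/2}\le\frac14\|B\|_{L^p}+C\Lambda$. Rearranging concludes the proof. $\square$

We can now prove our main upper bound.

**Theorem 3.4.** *Suppose that ADPREC is applied to (1.1), with any $\eta,\varsigma>0$, and that Assumptions 1 to 4 hold. Then, for all $k\ge0$,*
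$$\frac1{k+1}\sum_{j=0}^k\mathbb E\|G_j\|_*\le\mathcal G_k\le\frac{C\,\Psi(\nu_k,\hat\nu_k)}{\sqrt{k+1}},\tag{3.14}$$
*where $\Psi$ is defined in (1.3), and*
$$\sum_{j=0}^k\mathbb E\|Z_j\|_*^2\le C\log(e+\nu_k).\tag{3.15}$$
*If (3.1) also holds, then*
$$\mathcal G_k^2\le\frac{C(1+\nu_k)\big(\hat\nu_k+\log(e+\nu_k)\big)}{k+1}.\tag{3.16}$$

**Proof.** Fix $k$, write $\nu=\nu_k$ and $\hat\nu=\hat\nu_k$, and define
$$\sigma_j^2=\mathbb E_j|\widetilde G_j-G_j|^2,\qquad R_j=\sum_{i\le j}\sigma_i^2,\qquad Q=\sum_{j\le k}|G_j|^2,\qquad V=\sum_{j\le k}|\widetilde G_j|^2 .$$
Let $q_j=\sum_\ell\operatorname{tr}\big(\Gamma_{j,\ell}^{-1}\mathcal U_{j,\ell}(\widetilde G_{j,\ell})\big)$. Then $q_j\le n$ and $|S_j|^2\le Cq_j$, so each iterate is bounded. The numbers
$$Y=e+\mathbb EV=e+\mathbb EQ+\mathbb ER_k\qquad\text{and}\qquad\chi=\log Y\ge1$$
are therefore finite, and $\mathbb ER_k\le C\nu^2$. By (3.2) and (3.5), $\Sigma(q)\le n\log(1+\kappa V/\varsigma)$. Hence (3.4) gives
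$$\|\Sigma(q)\|_{L^6}\le C\chi.\tag{3.17}$$

Set
$$F_j=1+f(X_j)-f_{\rm low},\qquad u_j=0,\qquad t_j=-\eta\langle G_j,S_j\rangle+\tfrac12L_G\eta^2\|S_j\|^2 .$$
By (3.3), $|G_j|^2\le CF_j$ and (3.12) holds.

*Regular and irregular iterations.* Call iteration $j$ *regular* if $\sigma_j^2\le\chi^{1/3}R_j^{2/3}$. This event belongs to $\mathcal F_j$. By (3.4), the number $N_{\rm irr}$ of irregular iterations up to $k$ satisfies
$$N_{\rm irr}\le\chi^{-1/3}\sum_{j\le k}\frac{\sigma_j^2}{R_j^{2/3}}\le3\chi^{-1/3}R_k^{1/3},\qquad\text{so}\qquad\|N_{\rm irr}\|_{L^3}\le C\chi^{-1/3}\nu^{2/3}.\tag{3.18}$$
Define the nondecreasing, $\mathcal F_j$-measurable shifts $\lambda_j$ by
$$\lambda_j^2=1+\max_{i\le j}\big(|G_i|^2+\sigma_i^2\,\mathbf 1_{\{i\text{ regular}\}}\big).$$

At a regular iteration, $\lambda_j^2\ge\mathbb E_j|\widetilde G_j|^2$. We may thus apply Lemma 3.2 conditionally on each block, with $D=\widetilde G_{j,\ell}$, $\Gamma=\Gamma_{j-1,\ell}$ and $\lambda=\lambda_j$. Denote its quantities by $b_{j,\ell}$, $z_{j,\ell}$ and $w_{j,\ell}$. Summing (3.8) over $\ell$ gives (3.13) with
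$$b_j=c\sum_\ell b_{j,\ell},\qquad z_j=\sum_\ell z_{j,\ell},\qquad w_j=q_j+\sum_{\ell\in\mathcal M}w_{j,\ell}.$$
At an irregular iteration, the second part of (3.12) gives (3.13) with $b_j=w_j=0$ and $z_j=F_j$. Let $B$ be as in Lemma 3.3.

*Bounding $B$.* For $\ell\in\mathcal M$, let $m_{j,\ell}$ be the smaller of $\|\widetilde G_{j,\ell}\|_{*,\ell}$ and $\|\widetilde G_{j,\ell}-G_{j,\ell}\|_{*,\ell}$. Taking traces in (3.2) shows that $\Gamma_{j,\ell}=\gamma_{j,\ell}I$ with $\gamma_{j,\ell}\ge c\sum_{i\le j}m_{i,\ell}^2$. By (3.4), $\sum_jw_{j,\ell}\le C(\sum_jm_{j,\ell}^2)^{1/2}$, and so
$$\|\Sigma(w)\|_{L^2}\le C(\chi+\hat\nu).$$
By (3.6), $\Sigma(z)\le n\lambda_k^2+N_{\rm irr}B$. Also $\lambda_k^2\le CB+\chi^{1/3}R_k^{2/3}$. Hölder's inequality and (3.18) then give
$$\|\Sigma(z)\|_{L^{6/5}}\le C\|B\|_{L^2}\big(1+\chi^{-1/3}\nu^{2/3}\big)+C\chi^{1/3}\nu^{4/3}.$$
Lemma 3.3 with $p=2$ and (3.17) now yield
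$$\|B\|_{L^2}\le C\Big(\chi+\hat\nu+(\chi\nu)^{2/3}+\sqrt{\|B\|_{L^2}\big(\chi+(\chi\nu)^{2/3}\big)}\Big),$$
and therefore
$$\|B\|_{L^2}\le C\big(\chi+\hat\nu+(\chi\nu)^{2/3}\big).\tag{3.19}$$

*Returning to the gradients.* At a regular iteration, $|G_j|^2\le Cb_j(\varsigma+\kappa V+\lambda_k^2)^{1/2}$, where $\lambda_k^2\le1+Q+R_k$. At an irregular one, $|G_j|^2\le CB$. Hence
$$Q\le CB\big(\sqrt{1+V+Q+R_k}+N_{\rm irr}\big).$$
Since $N_{\rm irr}\le3\sqrt{1+R_k}$, the Cauchy–Schwarz inequality gives
$$\mathbb EQ\le C\sqrt Y\,\|B\|_{L^2}.\tag{3.20}$$
Because $\hat\nu\le\nu$ and $(\chi\nu)^{2/3}\le\nu+\chi^2$, it follows that
$$Y\le e+C\nu^2+C\sqrt Y\,(\nu+\log^2Y).$$
Thus $Y\le C(1+\nu)^2$ and $\chi\le C\log(e+\nu)$. Substituting in (3.19) and (3.20) proves (3.14), because $\log(e+\nu)\le C\big(1+(\nu\log(e+\nu))^{2/3}\big)$. The bound (3.15) follows from (3.17) and $\|Z_j\|_*^2\le Cq_j$.

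*Affine variance.* Under (3.1), we repeat the argument with every iteration declared regular. Then $\Sigma(z)\le n\lambda_k^2\le CB$, and Lemma 3.3 gives $\|B\|_{L^2}\le C(\chi+\hat\nu)$. Inserting this in (3.20) proves (3.16). $\square$

The variance condition in [6] has the form $\nu_k^2\le\bar\nu_k^2+\omega^2\sum_{j\le k}\mathbb E\|Z_j\|_*^2$. By (3.15), it implies $\nu_k\le C(1+\bar\nu_k)$. Hence $\mathcal G_k\le C(1+\bar\nu_k)/\sqrt{k+1}$ under that condition too.

We next revisit the setting of [6, Corollary 3.11], allowing each block its own rate of variance decay.

**Corollary 3.5.** *Suppose that Assumptions 1 to 4 hold and that, for constants $\sigma,\omega,\alpha_\ell\ge0$ and all $k,\ell$,*
$$\mathbb E_k\|\widetilde G_{k,\ell}-G_{k,\ell}\|_{*,\ell}^2\le\frac{\sigma^2}{(k+1)^{\alpha_\ell}}+\omega^2\,\mathbb E_k\|Z_{k,\ell}\|_{*,\ell}^2 .$$
*Let $\alpha=\min_\ell\alpha_\ell$ and $\hat\alpha=\min_{\ell\in\mathcal M}\alpha_\ell$, with $\hat\alpha=\infty$ if $\mathcal M$ is empty. Then*
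$$\mathcal G_k=\begin{cases}O\big(k^{-(\alpha+\hat\alpha)/4}\big)&\text{if }\hat\alpha<1,\\ O\big(k^{-(1+\alpha)/4}\sqrt{\log k}\big)&\text{if }\alpha\le1\le\hat\alpha,\\ O\big(k^{-1/2}\big)&\text{if }\alpha>1.\end{cases}$$

**Proof.** Since $\|Z_k\|_*\le C$, condition (3.1) holds. By (3.15),
$$\nu_k^2\le C\sum_{j\le k}(j+1)^{-\alpha},\qquad\hat\nu_k^2\le C\sum_{\ell\in\mathcal M}\sum_{j\le k}(j+1)^{-\alpha_\ell}+C\log(e+\nu_k).$$
It remains to insert these bounds in (3.16). $\square$

For comparison, the rate in [6] is $k^{-\alpha/2}\sqrt{\log k}$ for $\alpha<1$, whatever the value of $\hat\alpha\ge\alpha$. For $\alpha=1$, it is $\sqrt{\log k\,\log\log k/k}$.

### 3.3 Adding self-tuned momentum

Section 4.2 will show that $\hat\nu_k$ cannot be removed from (3.16) without changing the algorithm. We now remove it by letting the momentum parameter approach one at a speed set by the observed noise.

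> **Algorithm 3.1: ADPREC.AM**
>
> Given $X_0$ and $\eta,\varsigma>0$, set $\Gamma_{-1,\ell}=\varsigma I$, $M_{-1}=0$ and $h_{-1}=1$. For $k=0,1,\dots$
>
> 1. Draw $\widetilde G_k$ at $X_k$.
> 2. Set $h_k=\big(h_{k-1}^2+|\widetilde G_k-M_{k-1}|^2\big)^{1/2}$, $\mu_k=1-1/h_k$, and
> $$M_k=\mu_kM_{k-1}+(1-\mu_k)\widetilde G_k,\qquad D_k=\sqrt{h_k}\,M_k .$$
> 3. On each block $\ell$, compute
> $$U_{k,\ell}=\mathcal U_{k,\ell}(D_{k,\ell}),\qquad\Gamma_{k,\ell}=\Gamma_{k-1,\ell}+U_{k,\ell},$$
> $$S_{k,\ell}=\mathcal J_\ell\big(\Gamma_{k,\ell}^{-1/2}D_{k,\ell}\big),\qquad X_{k+1,\ell}=X_{k,\ell}-\eta\,h_k^{-1/2}S_{k,\ell}.$$

For standard blocks with a scale-invariant choice of $\mathcal N_\ell$, Step 3 reads
$$\Gamma_{k,\ell}=\Gamma_{k-1,\ell}+\frac{\mathcal U_{k,\ell}(M_{k,\ell})}{1-\mu_k},\qquad X_{k+1,\ell}=X_{k,\ell}-\eta\,\mathcal J_\ell\big(\Gamma_{k,\ell}^{-1/2}M_{k,\ell}\big).$$
Up to initialization, this is the method ADPREC.MM of [6] with an adaptive $\mu_k$ and an iteration-dependent preconditioner update. Whether such updates can be useful is one of the questions raised in the conclusions of [6].

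The weight $1/(1-\mu_k)$ comes from STORM$^+$ [13] and also appears in [20]. Momentum parameters driven by gradient differences are used in [15]. The point of our choice of $h_k$ is that Step 2 is exactly an AdaNorm step for the function $M\mapsto\frac12|M-G_k|^2$, so Lemma 3.2 applies to it.

Assumption 4 is no longer needed. We only require the following.

**Assumption 5 (Structural inequalities).** For all $k$ and $\ell$,
$$\operatorname{tr}(\Gamma_{k,\ell}^{-1/2}U_{k,\ell})\le\kappa\langle D_{k,\ell},S_{k,\ell}\rangle,\qquad|S_{k,\ell}|^2\le\kappa\operatorname{tr}(\Gamma_{k,\ell}^{-1}U_{k,\ell}),\qquad|D_{k,\ell}|^2\le\kappa\operatorname{tr}U_{k,\ell}.$$

For $\kappa$ large enough, these inequalities follow from the structural identities and the compatibility condition defining the class of [6] (Assumptions 3 and 4 there), with $D_k$ in the role of the approximate gradient.

**Theorem 3.6.** *Suppose that ADPREC.AM is applied to (1.1), with any $\eta,\varsigma>0$, and that Assumptions 1, 2, 3 and 5 and condition (3.1) hold. Then, for all $k\ge0$,*
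$$\mathcal G_k\le\frac{C\sqrt{1+\nu_k}\,\log(e+\nu_k)}{\sqrt{k+1}}.\tag{3.21}$$

**Proof.** Define
$$E_j=M_{j-1}-G_j,\qquad T_j=\frac{M_{j-1}-\widetilde G_j}{h_j},\qquad q_j=|T_j|^2+\sum_\ell\operatorname{tr}(\Gamma_{j,\ell}^{-1}U_{j,\ell})\le n+1,$$
$$F_j=1+f(X_j)-f_{\rm low}+\tfrac12|E_j|^2,\qquad u_j=\frac{\eta}{h_j}\langle D_j,S_j\rangle\ge0 .$$
Then $M_j=M_{j-1}-T_j$. By Assumptions 2 and 5, both $|X_{j+1}-X_j|$ and $|G_{j+1}-G_j|$ are at most $C\sqrt{q_j/h_j}$. In particular, each $F_j$ is bounded. By (3.3), $F_0\le C$.

*Descent.* We have
$$G_j=M_j-E_j+T_j,\qquad\langle M_j,X_{j+1}-X_j\rangle=-u_j,\qquad E_{j+1}=E_j-T_j+G_j-G_{j+1}.$$
Using (3.3), expanding $|E_{j+1}|^2$ and recalling that $h_j\ge1$, we obtain (3.12) with
$$t_j=-\langle E_j,T_j\rangle+C_1|E_j|\sqrt{q_j/h_j}+C_1q_j$$
for a suitable constant $C_1$.

Let $\sigma_j^2=\mathbb E_j|\widetilde G_j-G_j|^2$ and $\lambda_j^2=1+\max_{i\le j}(|E_i|^2+\sigma_i^2)$. We apply Lemma 3.2 conditionally to the Euclidean block formed by writing $D=M_{j-1}-\widetilde G_j$ as a single row, with $\Gamma=h_{j-1}^2$, $\mathcal U(D)=|D|^2$ and $\lambda=\lambda_j$. The mean of $D$ is $E_j$ and the step is $T_j$. With $z_j$ as in that lemma and $\beta_j=|E_j|^2(h_{j-1}^2+\lambda_j^2)^{-1/2}$, (3.8) gives
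$$\mathbb E_j\langle E_j,T_j\rangle\ge c_1\beta_j-C\sqrt{\mathbb E_jz_j\;\mathbb E_jq_j}$$
for some $c_1>0$.

By distinguishing the cases $h_j\ge\lambda_j$ and $1\le h_j<\lambda_j$, we see that
$$\frac1{h_j}\le\frac{\sqrt2}{\sqrt{h_j^2+\lambda_j^2}}+\frac{4\lambda_j^4}{(h_j^2+\lambda_j^2)^2}.$$
Together with (3.7), this gives $\mathbb E_j[|E_j|^2/h_j]\le\sqrt2\,\beta_j+C\,\mathbb E_jz_j$. Hence
$$C_1\mathbb E_j\Big[|E_j|\sqrt{q_j/h_j}\Big]\le\tfrac12c_1\beta_j+C\,\mathbb E_jq_j+C\sqrt{\mathbb E_jz_j\;\mathbb E_jq_j}.$$
Thus (3.13) holds with $b_j=c_1\beta_j/2$ and $w_j=q_j$.

Let $B\ge1$ be as in Lemma 3.3. By (3.6), (3.1) and (3.3), $\Sigma(z)\le\lambda_k^2\le CB$. Lemma 3.3 with $p=4$ therefore yields
$$\|B\|_{L^4}\le C\big(1+\|\Sigma(q)\|_{L^{12}}\big).\tag{3.22}$$

*Pathwise bounds.* By the definition of $\beta_j$,
$$\sum_{j\le k}|E_j|^2\le CB(h_k+\lambda_k)\le Ch_kB^2 .$$
Let $\Phi=\sum_\ell\operatorname{tr}\Gamma_{k,\ell}^{1/2}$ and $\pi_j=\sum_\ell\operatorname{tr}(\Gamma_{j,\ell}^{-1/2}U_{j,\ell})$. Assumption 5 gives $\pi_j\le Ch_ju_j$, so $\Phi\le Ch_kB$ by (3.5). It also gives, for $j\le k$,
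$$|M_j|^2=\frac{|D_j|^2}{h_j}\le\frac\kappa{h_j}\sum_\ell\operatorname{tr}U_{j,\ell}\le\frac{\kappa\,\Phi\,\pi_j}{h_j}\le C\Phi u_j .$$
Hence $\sum_{j\le k}|M_j|^2\le Ch_kB^2$. Since $G_j=M_{j-1}-E_j$, we conclude that
$$\sum_{j\le k}\big(|E_j|^2+|G_j|^2\big)\le Ch_kB^2.\tag{3.23}$$
Finally, (3.5) gives $\Sigma(q)\le2\log h_k+n\log(\Phi^2/\varsigma)\le C\log(e+h_kB)$.

*Taking expectations.* The numbers $x=\|h_k\|_{L^2}$ and $y=\|B\|_{L^4}$ are finite and at least one. By (3.22) and (3.4), $y\le C\log(e+xy)$, and hence $y\le C\log(e+x)$. Thus
$$\mathbb E[h_kB^2]\le xy^2\le Cx\log^2(e+x).$$
Unbiasedness and (3.23) now give
$$x^2=1+\sum_{j\le k}\mathbb E\big[|E_j|^2+\sigma_j^2\big]\le1+C\nu_k^2+Cx\log^2(e+x),$$
so that $x\le C(1+\nu_k)$. Taking expectations in (3.23) proves (3.21). $\square$

**Corollary 3.7.** *Suppose that ADPREC.AM is applied under Assumptions 1, 2, 3 and 5 and that, for some $\sigma,\omega,\alpha\ge0$ and all $k$,*
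$$\mathbb E_k\|\widetilde G_k-G_k\|_*^2\le\frac{\sigma^2}{(k+1)^\alpha}+\omega^2\|G_k\|_*^2 .$$
*Then*
$$\mathcal G_k=\begin{cases}O\big(k^{-(1+\alpha)/4}\log k\big)&\text{if }\alpha<1,\\ O\big(k^{-1/2}(\log k)^{1/4}\log\log k\big)&\text{if }\alpha=1,\\ O\big(k^{-1/2}\big)&\text{if }\alpha>1\text{ or }\sigma=0.\end{cases}$$

**Proof.** Condition (3.1) holds. Let $\bar\nu_k^2=\sigma^2\sum_{j\le k}(j+1)^{-\alpha}$. By (3.21),
$$\nu_k^2\le\bar\nu_k^2+C(1+\nu_k)\log^2(e+\nu_k).$$
Hence $\nu_k\le C(1+\bar\nu_k)$, and (3.21) gives the result. $\square$

The algorithm does not use $\sigma$, $\omega$, $\alpha$, $L_G$ or the horizon.

The exponent $(1+\alpha)/4$ cannot be increased in a result of this generality. Indeed, for AdaNorm on a single row we have $n=\kappa=1$, so our constants do not depend on the dimension. By [1], in high enough dimension, with unit smoothness and initial gap and with variance $s^2$, every algorithm needs $\Omega(s^2\epsilon^{-4})$ samples to reach an expected gradient norm $\epsilon$, for small $\epsilon$. Taking $s^2=(k+1)^{-\alpha}$ gives the claim.

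## 4 Application to existing algorithms

### 4.1 AdaNorm, AdaGrad and adaptive Muon satisfy the assumptions

Condition (3.2) is immediate for full AdaGrad. For diagonal AdaGrad, it follows from the Cauchy–Schwarz inequality in the form $DD^T\preceq n_\ell\operatorname{diag}([D]_i^2)$. For isotropic blocks, it follows from $DD^T\preceq|D|^2I$ and the equivalence of norms. Thus Assumption 4 holds, and taking traces in (3.2) gives the last part of Assumption 5.

For full and diagonal AdaGrad, the traces $\operatorname{tr}(\Gamma^{-1/2}U)$ and $\operatorname{tr}(\Gamma^{-1}U)$ equal $\langle D,S\rangle$ and $|S|^2$. For isotropic blocks, they equal $\theta_\ell n_\ell\langle D,S\rangle$ and $\theta_\ell n_\ell\|S\|_\ell^2$. Thus Assumption 5 holds as well, and all results of Section 3 apply to any product of standard blocks.

### 4.2 The bound is exact for each of these methods

Examples in which an unbiased oracle defeats a non-Euclidean step are known for sign descent [12] and for Muon [6]. We first show that this can happen for every norm not induced by an inner product.

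**Lemma 4.1.** *Suppose that a norm on a finite-dimensional space is not induced by an inner product, and let $\mathcal N$ be an associated normalization. Then there is a finitely supported random vector $Y$ such that $\|Y\|_*=1$, $\mathcal N(tY)=\mathcal N(Y)$ for all $t>0$, and*
$$\langle\mathbb EY,\,\mathbb E\,\mathcal N(Y)\rangle<0 .$$

**Proof.** Let $\mathcal S$ be the set of points of the dual unit sphere at which $\|\cdot\|_*$ is differentiable. It is symmetric. It is also dense in the sphere, because a norm is homogeneous and differentiable almost everywhere. For $y\in\mathcal S$, the maximizer $\mathcal N(y)$ is unique and equals the gradient of $\|\cdot\|_*$ at $y$. Hence $\mathcal N(ty)=\operatorname{sign}(t)\,\mathcal N(y)$ for $t\ne0$.

Let $\mathcal V$ be the linear span of the pairs $(y,\mathcal N(y))$ with $y\in\mathcal S$. Suppose that $\mathcal V$ contains no pair $(0,v)$ with $v\ne0$. Then $\mathcal V$ is the graph of a linear map $T$, and $\langle y,Ty\rangle=1$ on $\mathcal S$. By density and homogeneity, $\|y\|_*^2=\langle y,Ty\rangle$ everywhere. The dual norm, and hence the norm itself, would then come from an inner product.

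Therefore $(0,v)\in\mathcal V$ for some $v\neq0$. Choose $y\in\mathcal S$ with $\langle y,v\rangle\ne0$, and then $t$ such that $\langle y,\mathcal N(y)+tv\rangle<0$. The pair $(y,\mathcal N(y)+tv)$ is a finite linear combination of the generators of $\mathcal V$. By symmetry, the coefficients can be taken positive. Normalizing their sum to one gives the law of $Y$. $\square$

**Theorem 4.2.** *Fix any product of standard blocks and any $\eta,\varsigma>0$. There are constants $c,\Delta>0$, depending only on these data, with the following property. Let $k\ge0$ and $0\le\hat\nu\le\nu\le\sqrt{k+1}$, where $\hat\nu=0$ if $\mathcal M$ is empty and $\hat\nu=\nu$ if $\mathcal M$ contains every block. Then there are a function and an oracle satisfying Assumptions 1 to 3, with*
$$L_G\le2,\qquad f(X_0)-f_{\rm low}\le\Delta,\qquad\nu_k\le\nu,\qquad\hat\nu_k\le\hat\nu,$$
*for which the iterates of ADPREC satisfy*
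$$\frac1{k+1}\sum_{j=0}^k\mathbb E\|G_j\|_*\ge\frac{c\,\Psi(\nu,\hat\nu)}{\sqrt{k+1}}.\tag{4.1}$$

**Proof.** Take $X_0=0$. We give three examples, for which the left-hand side of (4.1) is at least $c/\sqrt{k+1}$ times, respectively,
$$1,\qquad\nu^{5/6}\log^{1/3}\nu\ \ (\text{for }\nu\text{ above a constant }\nu_{\min}),\qquad\sqrt{\nu\hat\nu}.$$
The largest of these is at least $c\,\Psi(\nu,\hat\nu)$, which proves the theorem. Blocks not used in an example receive a zero gradient and do not move.

In a standard block, let $V_\ell$ be the first coordinate matrix, scaled to have unit dual norm. If the oracle returns multiples $\tilde g_jV_\ell$ on this block, then $x_j=\langle V_\ell,X_{j,\ell}\rangle$ follows scalar AdaGrad:
$$x_{j+1}=x_j-\eta_\ell\,\tilde g_j/\sqrt{\gamma_j},\qquad\gamma_j=\varsigma_\ell+\sum_{i\le j}\tilde g_i^2.\tag{4.2}$$
Here $(\eta_\ell,\varsigma_\ell)=(\eta/\sqrt{\theta_\ell},\,\varsigma/\theta_\ell)$ for isotropic blocks, by (2.1), and $(\eta_\ell,\varsigma_\ell)=(\eta,\varsigma)$ otherwise. For $R\ge0$, define $\phi_R$ by $\phi_R(0)=0$ and
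$$\phi_R'(r)=\min\big(1,\max(0,r+R+1)\big).$$
Then $\phi_R\ge-R-1$, $\phi_R'$ is 1-Lipschitz, and $\phi_R'=1$ on $[-R,\infty)$.

*First example.* Let $\epsilon=(k+1)^{-1/2}$, $R=\eta_\ell/\sqrt{\varsigma_\ell}$ and $f=\phi_R(\epsilon x)$, with exact gradients. By (4.2), each step decreases $\epsilon x$ by at most $R\epsilon^2$. Hence $\|G_j\|_*=\epsilon$ for all $j\le k$.

*Second example.* The oracle will lead the method over a high hill, and then inflate the preconditioner so that the descent on the other side is slow. As in [16], a rare large value restores unbiasedness.

Use a Euclidean block if there is one, and any block otherwise. Within this example, write $\eta,\varsigma$ for $\eta_\ell,\varsigma_\ell$. Let $K$ be the largest integer with
$$4(1+\eta+\sqrt\varsigma)^2K^3\log K\le\nu^2,$$
and set
$$\delta=\sqrt{\frac{\log K}K},\qquad\varrho=K\delta,\qquad\epsilon^2=\frac{\eta\varrho^2\nu}{128(k+1)},\qquad\bar x=\eta(\varrho+1)+\frac{4\eta\epsilon k}\nu .$$
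Then $\varrho^2=K\log K$ is of exact order $(\nu\log\nu)^{2/3}$. Since $k+1\ge\nu^2$, we may choose $\nu_{\min}\ge4$ so that, for $\nu\ge\nu_{\min}$,
$$3\le K\le\tfrac12(k-1),\qquad\epsilon\le1,\qquad\tfrac12\eta\varrho\ge\eta+1,\qquad\eta(\varrho+1)\le\tfrac1{32}\eta^2\varrho^2 .$$

Let $f=\varphi(x)$, where $\varphi(0)=0$ and
$$\varphi'(x)=\begin{cases}0&\text{if }x\le0,\\ \max\big(-\epsilon,\min(x,\tfrac12\eta\varrho-x)\big)&\text{if }0\le x\le\bar x,\\ \min(0,x-\bar x-\epsilon)&\text{if }x\ge\bar x.\end{cases}$$
This derivative is 1-Lipschitz, and its positive part has integral $\eta^2\varrho^2/16$. Its negative part lies further right and has integral at most
$$\epsilon\bar x\le\eta(\varrho+1)+\eta^2\varrho^2/32\le\eta^2\varrho^2/16 .$$
Hence $\varphi\ge0=\varphi(0)$.

For $j<K$, let $v_j=\delta\sqrt\varsigma\,(1-\delta^2)^{-(j+1)/2}$. As $\delta^2\le\frac12$, we have $(1-\delta^2)^{-K}\le e^{2K\delta^2}=K^2$, so $v_j\le\sqrt\varsigma\,\varrho$. With $p=1/(2K)$, the oracle at $x$ is defined as follows.

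- For $j<K$, it returns $-v_j$ with probability $1-p$. Otherwise it returns $\varphi'(x)+(1-p)(\varphi'(x)+v_j)/p$.
- For $j=K$, it returns $\varphi'(x)\pm\nu/2$ with equal probabilities.
- For $j>K$, it is exact.

This oracle is unbiased. For $j<K$, its variance is at most
$$(\varphi'(x)+v_j)^2/p\le2K(1+\eta+\sqrt\varsigma)^2\varrho^2 .$$
Thus $\nu_k^2\le\nu^2/2+\nu^2/4$. Our choice of block ensures that $\hat\nu_k\le\hat\nu$.

With probability at least $1-Kp=\frac12$, the oracle returns $-v_j$ for all $j<K$. On this event, $\gamma_j=\varsigma(1-\delta^2)^{-j-1}$ for $j<K$. Each of these steps therefore equals $\eta\delta$, and $x_K=\eta\varrho$. Step $K$ has length at most $\eta$, and $\sqrt{\gamma_K}\ge\nu/2-1\ge\nu/4$. By induction, the later iterates up to $x_k$ stay in $[\eta(\varrho-1),\bar x]$, where $\varphi'=-\epsilon$, and move right by at most $4\eta\epsilon/\nu$ per step. The left-hand side of (4.1) is thus at least
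$$\frac\epsilon4\ge\frac{c\,\nu^{5/6}\log^{1/3}\nu}{\sqrt{k+1}} .$$

*Third example.* We may assume that $\hat\nu>0$. Let block 1 belong to $\mathcal M$, and suppose first that there is a Euclidean block, say block 2. The noise will push block 1 uphill fast enough to cancel the descent in block 2.

Take $Y$ from Lemma 4.1, and let $u=\mathbb EY\ne0$ and $a=-\langle u,\mathbb E\,\mathcal N_1(Y)\rangle>0$. For $0<\epsilon\le s\le1$, define
$$\delta^2=\min\Big(1,\frac{\eta_1a}{4\eta_2}\Big),\qquad g=\delta\sqrt{\epsilon s},\qquad r(X)=\epsilon\langle u,X_1\rangle+g\langle V_2,X_2\rangle .$$
Let $f(X)=\phi_R(r(X))$, so that $L_G\le2$. The oracle returns
$$\phi_R'(r(X))\,(\epsilon Y,\;s\zeta V_2),$$
where $\zeta\in\{-1,1\}$ has mean $g/s$, and $Y$ and $\zeta$ are drawn afresh at each iteration. It is unbiased, with variances at most $4\epsilon^2$ and $s^2$ on the two blocks.

Until $r$ first falls below $-R$, its value after $i$ steps is $\sum_{j=1}^i\xi_j$, where the variables
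$$\xi_j=-\frac{\eta_1\epsilon^2\langle u,\mathcal N_1(Y_j)\rangle}{\sqrt{\varsigma_1+j\epsilon^2}}-\frac{\eta_2\,g\,s\,\zeta_j}{\sqrt{\varsigma_2+js^2}}$$
are independent. With $c_2=\eta_1a/2$ and $C_2=\eta_1a\sqrt{\varsigma_1}$,
$$\sum_{j=1}^i\mathbb E\xi_j\ge\frac{\eta_1a\,i\epsilon^2}{\sqrt{\varsigma_1+i\epsilon^2}}-2\eta_2\delta^2\epsilon\sqrt i\ge c_2\epsilon\sqrt i-C_2 .$$
Moreover, $\operatorname{Var}\xi_j\le C(\epsilon^2+g^2)/j\le C\epsilon/j$.

For $R>C_2$, put $\tau_i=R-C_2+c_2\epsilon\sqrt i$. This sequence is positive and nondecreasing, so the Hájek–Rényi inequality [8] states that
$$\mathbb P\Big(\exists i:\ \Big|\sum_{j\le i}(\xi_j-\mathbb E\xi_j)\Big|\ge\tau_i\Big)\le\sum_{j\ge1}\frac{\operatorname{Var}\xi_j}{\tau_j^2}.$$
Since $\tau_j^2\ge4(R-C_2)c_2\epsilon\sqrt j$, the right-hand side is at most $C(R-C_2)^{-1}\sum_jj^{-3/2}$. We fix $R$, independently of $\epsilon$ and $s$, to make it at most $\frac12$. With probability at least $\frac12$, $r$ then never falls below $-R$, and
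$$G_j=(\epsilon u,\,gV_2)\qquad\text{for all }j\ge0 .$$

Now choose $\epsilon=\hat\nu/(4\sqrt{k+1})$ and $s=\nu/(2\sqrt{k+1})$. Then $\hat\nu_k\le\hat\nu$, $\nu_k\le\nu$, and
$$\mathbb E\|G_j\|_*\ge g/2\ge c\sqrt{\nu\hat\nu/(k+1)}\qquad\text{for all }j .$$
If there is no Euclidean block, then $\hat\nu=\nu$. The same argument without block 2 gives $\mathbb E\|G_j\|_*\ge\epsilon\|u\|_*/2\ge c\,\nu/\sqrt{k+1}$. $\square$

The oracle in the third example is uniformly bounded, so the term $\nu_k\hat\nu_k$ in (3.16) is necessary too. Choosing $\epsilon=(k+1)^{-\hat\alpha/2}$ and $s=(k+1)^{-\alpha/2}$ shows that the first rate in Corollary 3.5 is attained at every horizon $k$.

### 4.3 The role of unbiasedness

Without unbiasedness, the logarithm in (1.2) cannot be removed. To see this, consider (4.2) with $f=\phi_0(x)$, again writing $\eta,\varsigma$ for $\eta_\ell,\varsigma_\ell$. Define $v_j$ as in the second example, but with $\delta^2=\log K/(2K)$. Let the oracle return $-v_j$ for $j<K$ and the exact gradient afterwards.

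Then $\sum_{j<K}v_j^2\le\varsigma K$, so $\nu_k^2\le2(1+\varsigma)K$, while $x_K=\eta\sqrt{K\log K/2}$. The next $i$ steps cover a distance of at most $2\eta\sqrt i$. The gradient therefore equals one at every iteration up to $k=K+\lfloor K\log K/8\rfloor$. At this horizon, $(1+\nu_k)/\sqrt{k+1}$ tends to zero as $K$ grows, and (1.2) is attained up to a constant.

## 5 Conclusions

We have determined, up to constant factors, the worst-case rate of AdaNorm, full and diagonal AdaGrad, adaptive Muon and all their block-wise combinations, for unbiased oracles with a given cumulative variance. We have also shown that a self-tuned momentum rule removes the penalty caused by non-Euclidean blocks. It gives the optimal exponent under affine variance for the whole ADPREC class and every stepsize.

These results have limits. Our constants are not explicit, and we make no claim about their dependence on the block sizes or the stepsize. Assumption 4 covers all the methods treated in [6], but we have not derived it from the abstract identities of that paper, which suffice only for Theorem 3.6. The worst-case examples depend on the horizon, and we have not shown that the logarithms in (3.16) and (3.21) are necessary. Finally, Theorem 3.6 uses (3.1), and we leave open how much momentum can gain under a cumulative variance condition alone.

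## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[2] A. Attia and T. Koren. SGD with AdaGrad stepsizes: full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.

[3] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

[4] J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

[5] M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai and R. Ward. The power of adaptivity in SGD: self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.

[6] S. Gratton and Ph. L. Toint. A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and adaptive Muon. arXiv:2604.17423, version of 27 August 2026.

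[7] S. Gratton and Ph. L. Toint. Stochastic convergence of parallel asynchronous adaptive first-order methods. arXiv:2606.01787, 2026.

[8] J. Hájek and A. Rényi. Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae*, 6:281–283, 1955.

[9] Y. Hong and J. Lin. Revisiting convergence of AdaGrad with relaxed assumptions. arXiv:2402.13794, 2024.

[10] R. Jin, X. Wang and B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.

[11] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. https://kellerjordan.github.io/posts/muon/, 2024.

[12] S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[13] K. Y. Levy, A. Kavis and V. Cevher. STORM+: fully adaptive SGD with recursive momentum for nonconvex optimization. *NeurIPS*, 2021.

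[14] Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.

[15] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene and H. L. Nguyen. META-STORM: generalized fully-adaptive variance reduced SGD for unbounded functions. Preprint, 2022.

[16] S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[17] B. Wang, H. Zhang, Z.-M. Ma and W. Chen. Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions. *COLT*, 2023.

[18] R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *ICML*, 2019.

[19] S. Xie, T. Wang, B. Wu and Z. Li. A tale of two geometries: adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

[20] G. Yuan. OptMuon: closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783, 2026.

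[21] M. Zhang, Y. Liu and H. Schaeffer. AdaGrad meets Muon: adaptive stepsizes for orthogonal updates. Preprint, 2025.
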